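# Treewidth and the complexity of hereditary neighborhoods for the Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighborhood for the Travelling Salesman Problem is *hereditary* if neighboring tours remain neighbors when a city is deleted from both. We show that the cost of optimizing over such a neighborhood is governed by one parameter: the largest treewidth $w(n)$ of the graph formed by a tour on at most $n$ cities and one of its neighbors. Given $w(n)$, dynamic programming finds a tour at least as good as the best neighbor in time $n^{O(w(n))}$. Our main result is a converse for every hereditary neighborhood. By a non-uniform reduction, this task encodes planar vertex cover on $w(n)^{\Omega(1)}/\log n$ vertices, even for symmetric distances with the triangle inequality.

Consequently, a hereditary neighborhood lies in a neighborhood with linear programming formulations of quasi-polynomial size if and only if $w(n)$ is polylogarithmic. The same criterion holds for quasi-polynomial time algorithms, provided that satisfiability needs circuits of size $2^{t^{\Omega(1)}}$. We also show that the problem is NP-hard over Jordan permutations, which answers a question of Deĭneko and Woeginger.

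**Key words.** neighborhood – local search – Travelling Salesman Problem – treewidth – permutation pattern – dynamic programming – extended formulation

## 1. Introduction

An instance of the *Travelling Salesman Problem* (TSP) is an $n\times n$ matrix $C=(c_{ij})$. One looks for a permutation $\pi\in S_n$, called a *tour*, that minimizes

$$\mathrm{TSP}(C,\pi)=\sum_{i=1}^{n-1}c_{\pi(i)\pi(i+1)}+c_{\pi(n)\pi(1)}.$$

Following Deĭneko and Woeginger [7], a *neighborhood* $\mathcal N$ is a sequence of sets $\mathcal N_n\subseteq S_n$. The neighbors of a tour $\pi$ are the tours $\pi\circ\phi$ with $\phi\in\mathcal N_n$. After renumbering the cities, finding the best neighbor means minimizing over $\mathcal N_n$, which is called *searching* $\mathcal N$.

Deĭneko and Woeginger asked where the border between easy and hard neighborhoods lies, and approached it through examples on both sides. This paper locates the border, up to quasi-polynomial precision, for all neighborhoods with one natural closure property.

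**Hereditary neighborhoods.** Deleting some cities from a permutation, and renumbering the others in increasing order, yields a *pattern* of that permutation. A neighborhood is *hereditary* if it contains all patterns of its members. In other words, a permitted move stays permitted when a city is dropped.

The $k$-OPT moves, the pyramidal tours and the twisted sequences are hereditary. So is the precedence neighborhood of Balas and Simonetti [4]. The assignment neighborhood of Sarvanov and Doroshko (see [7]) is not.

**Dominating a neighborhood.** Local search loses nothing if a step returns a tour outside the neighborhood, as long as this tour is no longer than the best neighbor. We say that an algorithm *dominates* $\mathcal N$ if it always returns such a tour. Searching $\mathcal N$, or any larger neighborhood, is a way of dominating $\mathcal N$. Our lower bounds hold for domination, so they cannot be avoided by enlarging the neighborhood, even in a data-dependent way.

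**The results.** Superimpose a tour and one of its neighbors. If the resulting graph always has small treewidth, then dynamic programming dominates the neighborhood. We prove that nothing else makes a hereditary neighborhood easy, up to polynomial changes in the logarithm of the running time. For linear programming formulations this statement is unconditional. For arbitrary algorithms it rests on a hypothesis about circuits, stated in Sect. 3.

Two limitations should be kept in mind. The results do not separate polynomial from quasi-polynomial time. Moreover, the reduction uses advice, since a hereditary neighborhood need not have an effective description.

**Organization of the paper.** Section 2 reviews earlier work and Sect. 3 gives the definitions. Section 4 states the results on hereditary neighborhoods, which are proved in Appendix A. Section 5 treats Jordan permutations, with the proof in Appendix B. Section 6 contains a discussion.

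## 2. Some known results

Many exponential neighborhoods are searched by dynamic programming [4,7]. General schemes for producing such neighborhoods are due to Ergun and Orlin [9] and, by means of grammars, to Bompadre and Orlin [5]. Cygan, Kowalik and Socała [6] use tree decompositions to search $k$-OPT. Our upper bound is in the spirit of these papers and needs no new idea.

The published lower bounds that we know concern either particular neighborhoods or extremely large ones. The NP-hardness results in [7] and the W[1]-hardness of $k$-OPT (Marx [19]) are of the first kind. Gutin and Yeo [13] show that, for fixed $\beta>0$ and $k$, no neighborhood with $\beta(n-k)!$ tours can be searched in polynomial time for the asymmetric TSP, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Bounds on the size do not help here, because a hereditary neighborhood that misses some permutation has only $2^{O(n)}$ members (Marcus and Tardos [17]).

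The treewidth of a permutation was introduced by Ahal and Rabinovich [1] for pattern matching. Jelínek, Opler and Pekárek [14] prove lower bounds for pattern matching and pattern counting in classes with their *long path property*. We assume no structure of this kind. Our theorem is an analogue, for local search, of the treewidth characterizations of Grohe [11] for constraint satisfaction and of Kreutzer and Tazari [16] for monadic second-order logic.

## 3. Basic definitions

We view $\pi\in S_n$ as the set of *points* $(i,\pi(i))$. The left-to-right order is the order of the tour, and the bottom-to-top order is the numbering of the cities. A *horizontal* (*vertical*) *interval* is a set of points that are consecutive in the first (second) order.

The graph $G_\pi$ on the points has a *horizontal edge* between any two points that are consecutive from left to right. It has a *vertical edge* between any two that are consecutive from bottom to top. Apart from the two closing edges, it is the union of the tour $\pi$ and the identity tour. The *width* of $\pi$ is the treewidth of $G_\pi$. We write $w_{\mathcal N}(n)$ for the largest width of a member of $\mathcal N$ with at most $n$ cities, taken to be at least 1.

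A matrix is *metric* if it is symmetric and satisfies the triangle inequality. The *tour polytope* of a set of tours is the convex hull of the incidence vectors of their undirected edge sets. The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. A bound is *quasi-polynomial* if it has the form $2^{(\log n)^{O(1)}}$.

Some consequences of the main theorem use the following hypothesis.

**(H)** There is $\delta>0$ such that, for all large $t$, no circuit of size $2^{t^\delta}$ decides the satisfiability of all formulas of length at most $t$.

## 4. Hereditary neighborhoods

### 4.1. Neighborhoods of small width

**Theorem 1.** *For every $w\ge1$ there is a neighborhood that contains all permutations of width at most $w$, and that can be searched in time $n^{O(w)}$ for arbitrary matrices. Its tour polytopes have extension complexity $n^{O(w)}$.*

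*If $\mathcal N$ is defined by finitely many forbidden patterns, and a bound $w\ge w_{\mathcal N}(n)$ is given, then $\mathcal N_n$ itself can be searched in time $n^{O(w)}2^{w^{O(1)}}$.*

### 4.2. Neighborhoods of large width

The next theorem is the main result of the paper.

**Theorem 2.** *For every hereditary neighborhood $\mathcal N$ there is a constant $\gamma$ with the following property. Let $n,t\ge4$ satisfy*

$$w_{\mathcal N}(n)\ge (t\log n)^{\gamma},$$

*and let $\Gamma$ be a simple planar graph with at most $t$ vertices and minimum degree at least three. Then the following hold for some $m\le n$.*

*(i) There is a metric $m\times m$ matrix, with integer entries of size $O(n^3)$, such that some optimal tour lies in $\mathcal N_m$ and every optimal tour determines a minimum vertex cover of $\Gamma$.*

*(ii) For every set $\mathcal M$ with $\mathcal N_m\subseteq\mathcal M\subseteq S_m$, some face of the tour polytope of $\mathcal M$ projects linearly onto the vertex cover polytope of $\Gamma$.*

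*The matrix can be computed from $\Gamma$, and the cover from the tour, in time $n^{O(1)}$ with advice that depends only on $\mathcal N$, $n$ and $t$.*

The proof starts from one permutation $\pi$ of large width. A tree in $G_\pi$ can store a bit: each of its vertical edges becomes a city, and these cities move together between the lower and the upper ends of their edges.

The difficulty is that a distance matrix does not see positions. Once the trees are connected into cycles, a tour can enter a city as if it stood in one position and leave it as if it stood in the other. We prevent this with small configurations called switches. Most of the work lies in showing that $\pi$ contains many switches that can be wired together.

### 4.3. Some conclusions

**Theorem 3.** *Let $\mathcal N$ be hereditary and let $f\ge1$ be a non-decreasing function. Then $w_{\mathcal N}(n)\le(f(n)\log n)^{O(1)}$ in each of the following cases.*

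*(a) $\mathcal N$ lies in a neighborhood whose tour polytopes have extension complexity at most $2^{f(n)}$.*

*(b) Hypothesis (H) holds, and $\mathcal N$ can be dominated on metric matrices in time $2^{f(n)}$ times a polynomial in the input length.*

*Moreover, if $w_{\mathcal N}(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then $\mathcal N$ cannot be dominated on metric matrices in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Theorems 1 and 3 together give the classification.

**Corollary 1.** *For a hereditary neighborhood $\mathcal N$, statements (1) and (2) are equivalent. Under (H), they are also equivalent to (3).*

1. *$w_{\mathcal N}(n)\le(\log n)^{O(1)}$.*
2. *$\mathcal N$ lies in a neighborhood whose tour polytopes have quasi-polynomial extension complexity.*
3. *$\mathcal N$ can be dominated in quasi-polynomial time.*

*If $\mathcal N$ is defined by finitely many forbidden patterns, then "dominated" may be replaced by "searched".*

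In the same way, under (H), a hereditary neighborhood can be dominated in time $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$ if and only if its width is $n^{o(1)}$.

For a concrete example, take the tours that avoid the pattern $\langle3,2,1\rangle$. They arise by splitting the current tour into two subsequences and interleaving these in a new way. There are fewer than $4^n$ of them, but their width is $\Omega(\sqrt n)$ [14]. Hence no neighborhood containing them can be searched in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 5. Jordan permutations

A permutation is a *Jordan permutation* if some simple plane curve meets the $x$-axis exactly in the points $1,\dots,n$, in the order given by the permutation. Open Problem 1 of [7] asks for the complexity of the TSP over these permutations. Here a direct reduction applies, and it needs no advice.

**Theorem 4.** *Minimizing $\mathrm{TSP}(C,\pi)$ over the Jordan permutations is NP-hard, even for symmetric matrices with distances in $\{2,3,4\}$. Dominating this neighborhood is NP-hard as well.*

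## 6. Discussion

For hereditary neighborhoods, one dynamic program is optimal up to a polynomial in the exponent and factors of $\log n$. This holds unconditionally among linear programming formulations, and under (H) among all algorithms. Under (H), a searchable neighborhood that goes far beyond dynamic programming must therefore fail to be hereditary, as the assignment neighborhood does.

**Open Problem 1.** *Which hereditary neighborhoods of unbounded but polylogarithmic width can be dominated in polynomial time?*

**Open Problem 2.** *Can the constant $\gamma$ in Theorem 2 be chosen independently of $\mathcal N$, for large $n$? Can the advice be removed when $\mathcal N$ has finitely many forbidden patterns?*

## A. Appendix: Proofs of the theorems on hereditary neighborhoods

### A.1. Proof of Theorem 1

Put $k=2w+3$. A *partial tour* is an ordered list of at most $k$ disjoint sequences of cities, called *fragments*, whose cities form at most $k$ intervals of $\{1,\dots,n\}$. Two partial tours on disjoint sets of cities may be combined by shuffling their lists and concatenating some consecutive fragments, provided that the result is a partial tour. Our neighborhood consists of all permutations that can be built in this way from single cities.

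The *state* of a partial tour consists of its set of cities and the list of the first and last cities of its fragments. There are $n^{O(k)}$ states and $n^{O(k)}$ transitions, and the cost added by a transition is determined by the transition. A final transition adds the closing edge. This gives the algorithm.

Every transition combines states with disjoint sets of cities. For such dynamic programs, Martin, Rardin and Campbell [18] show that flow conservation and non-negativity describe the convex hull of the derivations, with one variable per transition. The tour polytope is a linear image of this convex hull.

Now let $\pi$ have width at most $w$. Take a rooted binary tree decomposition of $G_\pi$, and assign each point to the highest bag that contains it. At each bag, unite the sets built at its children, and then add the points assigned to the bag one at a time. All outside neighbors of any set so obtained lie in the current bag. Thus at most $4(w+1)$ edges leave the set, and it consists of at most $k$ horizontal intervals and at most $k$ vertical intervals. Hence $\pi$ belongs to our neighborhood.

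Finally, suppose that the forbidden patterns have length at most $b$. Label each city of a partial tour with the index of its fragment and the index of its maximal interval. Add to the state the set of labelled patterns of length at most $b$ that occur. When two partial tours are combined, the labels and the transition determine both relative orders of any two cities from different parts. So the new set can be computed from the two old sets. The number of states grows by a factor $2^{O(k^{2b})}$, and we accept the final states that contain no forbidden pattern. □

### A.2. From layouts to distance matrices

The proof of Theorem 2 occupies Sects. A.2 to A.5.

A *switch* in a permutation consists of six points $p_1,p_2,a,a',p_3,p_4$, listed from left to right, with two properties. The heights of $p_1,p_2,p_3,p_4$ are monotone. The points $a,a'$ lie outside the vertical interval $Y$ with ends $p_1,p_4$. We call $Y$ the *range* of the switch. The horizontal interval $X$ with ends $p_1,p_4$ is its *span*.

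A *layout* of $\Gamma$ in $\pi$ assigns to every vertex $v$ a set $V_v$ of points, and to every edge $e$ a switch with span $X_e$ and range $Y_e$. The sets $V_v$ are disjoint, and each is connected in $G_\pi$. Let $V$ be their union, and call a point *free* if it lies neither in $V$ nor in a range. We require the following.

- **(L1)** The sets $X_e\cup Y_e$ are pairwise disjoint and avoid $V$.
- **(L2)** For $e=vv'$, consider the nearest points of $V$ to the left and to the right of $X_e$. One lies in $V_v$ and the other in $V_{v'}$.
- **(L3)** At least two free points lie horizontally between any two points from different sets $V_v$. At least two free points lie to the right of all of $V$.

**Lemma 1.** *If $\pi\in\mathcal N$ has at most $n$ points and has a layout of $\Gamma$, then statements (i) and (ii) of Theorem 2 hold.*

*Proof.* Read $V$ from left to right, and cut it wherever two consecutive points have at least two free points between them. Call the pieces *slots*. By (L3), each slot lies in one set $V_v$. In the gap after each slot choose two free points, called an *anchor pair*. If the gap holds a switch, choose its points $a,a'$. Since $\Gamma$ is simple, no gap holds two switches.

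Contract the slots in $G_\pi[V_v]$ and choose a spanning tree of the result. Its edges are vertical. It has at least one edge, because $v$ has degree at least three and a slot borders at most two switches.

*The cities.* There are three kinds.

- Every anchor point is a city.
- Every tree edge is a *mobile* city, which sits at the lower or the upper end of that edge.
- Every switch has two cities $z,z'$, which sit either at $p_1,p_2$ or at $p_3,p_4$.

Let $K$ be a vertex cover. Put the mobile cities of $v$ at their upper ends if $v\in K$, and at their lower ends otherwise. Put the two cities of each switch on the side of an endpoint that lies in $K$.

The occupied points are distinct, and the vertical order of the cities does not depend on these choices. Number the cities $1,\dots,m$ in this order. Reading them from left to right gives a pattern of $\pi$, and thus a tour in $\mathcal N_m$. We call these the *intended* tours.

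*The graph $H$.* Consider a slot $s$, and let $A,A'$ be the anchor cities just before and after it in cyclic order. Let $\sigma_0$ and $\sigma_1$ list, from left to right, the mobile cities whose lower and upper ends, respectively, lie in $s$. The two lists are disjoint and not both empty. The *routes* of $s$ are the paths

$$A\,\sigma_0\,A'\qquad\text{and}\qquad A\,[z_ez_e']\,\sigma_1\,[z_fz_f']\,A'.$$

Here the brackets denote the optional cities of the switches $e,f$ next to $s$, if these exist.

Let $H$ consist of all routes and the edges inside the anchor pairs. The edges inside anchor pairs and the edges $zz'$ are *forced*. Every other edge of $H$ belongs to exactly one slot. Indeed, two cities that both occur in the same two slots must be the cities of one switch.

Consider the tours $T$ with the following properties.

1. All edges of $T$ lie in $H$.
2. $T$ contains all forced edges.
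3. For each switch, $T$ contains exactly one of the *switch edges* $z'a$ and $a'z$.

The intended tours have these properties. Under property 2, a tour cannot contain both switch edges of a switch, since they would close a cycle of length four. So the three properties are obtained by optimizing three linear functions in succession. They define a face of the tour polytope of any $\mathcal M\supseteq\mathcal N_m$.

*Every such tour gives a vertex cover.* The only unforced edge at $z'$ in the left slot is $z'a$, and the only unforced edge at $z$ in the right slot is $a'z$. By property 3, the two unforced edges of $T$ at $z,z'$ therefore lie in the same slot.

Call a mobile city *split* if its two edges in $T$ lie in different slots. Count the ends of the edges of $T$ that belong to a slot $s$. The cities $A,A'$ contribute one each, and each switch contributes zero or two. Hence an even number of split cities is incident with $s$. The split cities thus form a subgraph of a forest in which all degrees are even, so there are none.

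It follows that the edges of $T$ in $s$, together with the forced edges $zz'$ that they touch, form a path from $A$ to $A'$. This path is a route. Let $b(s)\in\{0,1\}$ indicate whether its mobile cities are $\sigma_0$ or $\sigma_1$.

Every mobile city is visited exactly once, so its two slots have the same value of $b$. Thus all slots of $V_v$ have a common value $b(v)$. The cities of each switch lie on a route with $b=1$, so $K=\{v:b(v)=1\}$ is a vertex cover.

Fix one mobile city of $v$. Then $2b(v)$ is the number of edges of $T$ at this city that belong to the slot of its upper end. So $b$ is a linear function of $T$, and the intended tours realize all vertex covers. This proves (ii).

For (i), minimize lexicographically the number of edges outside $H$, the negated number of forced edges, the negated number of switch edges, and the linear function $2\sum_v b(v)$. The weights $(n+1)^3$, $(n+1)^2$, $n+1$ and $1$ combine them into one symmetric matrix. Adding a constant of size $O(n^3)$ to all distances makes it metric. □

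### A.3. Grids with many switches

We may assume that $\mathcal N$ misses some permutation $\sigma$. Otherwise we replace it by the permutations avoiding $\langle3,2,1\rangle$, whose width is $\Omega(\sqrt n)$ [14], and increase $\gamma$. From now on, all constants depend only on $\sigma$. Fix $\pi\in\mathcal N$ with at most $n$ points and width $w=w_{\mathcal N}(n)$. We use two published results.

- **Korhonen [15].** For fixed maximum degree, treewidth $O(k^{10})$ forces the $k\times k$ grid as an induced minor.
- **Marcus and Tardos [17].** There is a constant $d$ such that every 0-1 matrix with at most $M$ rows, at most $M$ columns and more than $dM$ ones contains the pattern $\sigma$.

A *domino* is a pair of points in positions $2i-1,2i$. A *grid of side $k$* is a family of disjoint *cells*, indexed by $\{1,\dots,k\}^2$, with the following properties. Each cell is connected in $G_\pi$ and is a union of dominoes other than the last one. Two cells are joined by an edge if and only if their indices are adjacent in the $k\times k$ grid graph. Distances between cells refer to the maximum norm on the indices.

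Remove the last domino and any unpaired point from $G_\pi$, and contract the other dominoes. The resulting *domino graph* has maximum degree at most six and treewidth at least $w/2-2$. Hence $\pi$ has a grid of side $\Omega(w^{1/10})$.

A cell *owns* its own points and the domino immediately to the right of each of its dominoes. A point has at most two owners, and two owners are adjacent cells. Let $P$ be the pattern formed by all owned points. From now on, intervals refer to $P$. Every edge of $G_\pi$ inside $P$ is an edge of $G_P$.

A point of $P$ is a *cell point* if it lies in a cell, and *spare* otherwise. No two spare dominoes are consecutive in $P$, and the last domino of $P$ is spare.

We now use a merging argument in the style of Guillemot and Marx [12]. Put $\Delta=20d$, and let $\Lambda$ be a large constant. A *division* partitions $P$ into vertical intervals, called *bands*, and also into horizontal intervals, called *strips*. It must satisfy three conditions:

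- each band meets at most $\Delta$ strips;
- each strip meets at most $\Delta$ bands;
- each band has at most $\Lambda$ owners.

The *weight* of a division is the sum of the numbers of owners of its bands and strips. The division into singletons has weight at most $4n$.

Fix a division of minimum weight $\Phi$ and, subject to this, with the least number $M$ of parts. Then $\Phi\le\Delta\Lambda M$. A band with more than $\Lambda/2$ owners is called a *site*.

**Lemma 2.** *If the grid has side greater than $\Lambda$, then there are at least $M/4$ sites. Every site has three switches with disjoint ranges inside the site and disjoint spans inside one strip.*

*Proof.* By the Marcus–Tardos theorem, at most $dM$ pairs of a band and a strip meet. Merging two consecutive parts does not increase the weight, so every such merger violates one of the three conditions.

Group the strips into consecutive pairs. Each pair meets more than $\Delta$ bands, so there are at most $M/10+1$ strips. Group the bands in the same way. At most $M/20$ of these pairs meet more than $\Delta$ strips. Each remaining pair has more than $\Lambda$ owners and thus contains a site. This gives at least $0.4M-1\ge M/4$ sites, since $M\ge k^2/\Lambda$ is large.

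Let $R$ be a site. Its owners occupy at least $\sqrt{\Lambda/2}$ rows or as many columns of the grid, say rows. Keep half of these rows, all of the same parity. The point sets that they own are disjoint and connected. Each of these sets meets $R$, and none lies inside $R$, because a row has more than $\Lambda$ cells.

So at least $\sqrt{\Lambda/8}$ edges of $G_P$ leave $R$, and at most two of them are vertical. For large $\Lambda$, the set $R$ therefore consists of more than $196\Delta$ maximal horizontal intervals.

Choose one point from each of these intervals. Some strip holds 197 chosen points, and by the Erdős–Szekeres theorem 15 of these have monotone heights. Between any two of them lies a point outside $R$. Thus any five consecutive points $r_1,\dots,r_5$ of this sequence give a switch with $(p_1,p_2,p_3,p_4)=(r_1,r_2,r_4,r_5)$. Take three disjoint groups of five. □

For a site $R$, take the strips that meet $R$ and the two strips on either side of each of these. Their owners form the *core* of $R$. A core has at most $\kappa=5\Delta^2\Lambda$ cells, and a strip contributes to at most $5\Delta$ cores.

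Call a set of cells *$s$-small* if it consists of the outer $s$ rows and columns on each side of the grid, together with at most $s$ further cells. Call a grid *$s$-stable* if every $s$-small set is avoided by the core of some site.

**Lemma 3.** *There is a constant $c$ such that, if $\pi$ has a grid of side at least $cs\log n$, then it has an $s$-stable grid of side greater than $\Lambda$.*

*Proof.* Suppose that an $s$-small set $Z$ meets every core. Discard the outer $s$ rows and columns on each side. Discard $s$ more rows and $s$ more columns, including those of the further cells of $Z$.

Drop every cell outside the bounding box of the kept rows and columns, and every cell whose row and column were both discarded. Merge each remaining cell $(i,j)$ into $(i',j')$, where $i'\le i$ is the nearest kept row and $j'\le j$ is the nearest kept column. The result is a grid whose side is smaller by $3s$, and all cells of $Z$ have been dropped.

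The old division restricts to a division for the new grid, and no part gains owners. At least $M/(20\Delta)$ strips had an owner in $Z$ and have lost it. Hence $\Phi$ decreases by at least the fraction $1/(20\Delta^2\Lambda)$. Since $\Phi\le4n$, this can happen only $O(\log n)$ times. □

### A.4. Connecting the switches to the grid

Define the constants

$$B=16(\kappa+3)+2,\qquad L=(\kappa+4)(2B+1)^2,\qquad r=\kappa+2L+1.$$

Let $F$ be a large constant multiple of $t^2$, and let $T$ be a large constant multiple of $t$. Put $D=4Fr(2B+1)^2$ and $N=4\,r!\,T^r$. Let $s$ be a large constant multiple of $ND^2$. If $\gamma$ is large enough, Lemma 3 provides an $s$-stable grid.

**Choosing sites.** Exclude the first $L$ cells whose points are met when $P$ is read from the left, and the first $L$ met from the right. By stability, we can greedily choose $N$ sites whose cores avoid these cells. We can also keep the cores at distance more than $D$ from one another and more than $2D$ from the boundary.

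For a chosen site, let $X$ be the least horizontal interval containing its three switches. All owners of points of $X$ belong to the core. The two *rays* of the site are the sequences of points to the left and to the right of $X$, read away from $X$.

Because of the excluded cells, each ray meets at least $L$ cells. Cut each ray at the first point of its $L$th cell. The *territory* of the site consists of all cells within distance $B$ of the core or of a cell met by a ray.

**Corridors and rooms.** Select $F$ consecutive residues modulo $D$ at random, and mark the rows and columns with these residues. A given territory avoids all marked rows and columns with probability at least $1/2$. Fix a choice for which at least $N/2$ territories do so, and keep only these sites.

Take the groups of $F$ consecutive marked rows or columns that do not touch the boundary, and cut them off at the outermost such groups. These are the *corridors*. The other cells fall into connected *rooms*: square inner rooms and one outer room. All cores lie in inner rooms, and no room meets two cores.

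For each site, consider the set consisting of the outer room and the rooms that meet its territory. These sets are distinct and have at most $r$ members. By the sunflower lemma of Erdős and Rado [8], some $T$ of them have all their pairwise intersections equal. Keep these $T$ sites.

Call the rooms in the common intersection *shared*. Every other room that meets a territory is *private* to its site. Discard the at most $r$ sites whose cores meet a shared room.

A ray is *short* if it meets a cell in a shared room. In that case, the first domino of such a cell on the ray is its *terminal*, and we cut the ray at the first point of the terminal. All earlier cell points of the ray lie in private rooms of the site.

A *door* is a corridor cell immediately above an inner room. We next construct connected point sets, called *leads*, that run from doors to the two sides of a switch.

**Leads of the first kind.** On each ray that is not short, choose two of its cells. By the choice of $L$, the at most four chosen cells can be taken at distance more than $B$ from one another and from the core.

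Process these cells from top to bottom. From each one, walk right to the first column that contains no core cell and is at least two columns away from all earlier walks. Then walk up to a door. The horizontal part of the $j$th walk has at most $2^{j-1}(\kappa+3)\le(B-2)/2$ steps, so it stays in the territory and avoids the core.

The walks are pairwise disjoint and non-adjacent. For the vertical part of a later walk, this is the rule of the construction. If its horizontal part touched an earlier walk, the two starting cells would be within distance $B$. Each walk touches the corridors only at its door.

In the cells of each walk, choose a path of $G_P$ that starts in the door and ends on the ray from which the starting cell was taken. Call it a *stub*. For each short ray, add a *dummy stub* that consists only of the last point of the ray.

We now match rays to stubs, in the manner of Pym's linkage theorem [21]. Form a bipartite multigraph with one edge for each common point of a ray and a stub. A ray prefers points nearer to $X$, and a stub prefers points nearer to its door. The algorithm of Gale and Shapley [10], run on these edges, gives a stable matching. Both rays are matched, because each meets two stubs or has a dummy stub of its own.

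Cut every matched stub that is not a dummy at its matched point. These are the leads of the first kind. They avoid the core cells. By stability, no point of a lead lies on a ray before the matched point of that ray. So no point of a lead lies horizontally between the two matched points. If at least one lead has been obtained, select any of the three switches of the site.

**Leads of the second kind.** Suppose that both rays are matched to dummy stubs. Let $X^+$ be the horizontal interval strictly between the two terminals, and let $Y_1,Y_2,Y_3$ be the ranges of the three switches.

Choose a cell point of $X$. Take a path of $G_P$ from a door to this point, through the cells on the straight walk down from the door. Follow the path until it first meets $X^+\cup Y_1\cup Y_2\cup Y_3$. If it stops in $Y_j\setminus X^+$, continue along vertical edges inside $Y_j$ until $X^+$ is reached. This is possible because the ends of $Y_j$ lie in $X$.

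The resulting path is a lead of the second kind. It has exactly one point in $X^+$, so it meets at most one span. It also meets at most one range. Select a switch whose span and range it avoids. The end of the lead lies on one side of this switch, and we retain the terminal on the other side.

Every site now has a selected switch. A *complete* site has a lead on each side of it. Every other site has a lead on one side and a terminal on the other. We finish these other sites in pairs.

**Lemma 4.** *A connected graph of maximum degree at most six with $q\ge2$ marked vertices has $\Omega(q)$ pairwise disjoint and non-adjacent connected sets, each containing two marked vertices.*

*Proof.* Pass to a minimal connected induced subgraph containing the marked vertices. Every unmarked vertex is now a cut vertex, so every spanning tree has at most $q$ leaves.

If $h$ vertices have degree at least three, then there are $\Omega(h)$ disjoint stars with three edges each. Extending them to a spanning tree gives $\Omega(h)$ leaves. Hence $h=O(q)$, and only $O(q)$ edges lie outside any spanning tree.

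Root a spanning tree, and repeatedly cut off a lowest subtree with at least two marked vertices. Each such subtree has at most seven marked vertices, so we obtain $\Omega(q)$ subtrees. Only $O(q)$ edges join different subtrees. By Turán's theorem, $\Omega(q)$ of the subtrees are pairwise non-adjacent. □

Suppose that at least half of the sites are not complete. There are at most $r$ shared rooms, and a domino is the terminal of at most two sites. So $\Omega(T)$ sites have distinct terminals in one shared room. Apply Lemma 4 to the domino graph of this room, and call the resulting sets *connectors*.

For each connector, pick two sites whose terminals it contains. The first site keeps its switch and its lead. The second gives up both and supplies a connection to a door, as follows.

Starting from the terminal of the second site, move horizontally towards its interval $X$ to the next domino that lies in a cell. At most one spare domino is passed, which we call a *bridge*. The cell reached is a core cell or a cell of a ray, and it lies in a private room. Take this cell and the cells straight above it, up to a door. Together with the bridge and the connector, they form the second lead of the first site.

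In either case we obtain $6t$ *gadgets*, provided that $T/t$ is large enough. Each gadget has a switch, two leads and two non-adjacent doors. Different gadgets have their doors at different rooms. We keep $3t$ gadgets such that either each has both doors at one room, or each has its doors at two rooms.

Nothing so far depends on $\Gamma$. The pattern $P$, the grid, the rooms and the gadgets form the advice.

### A.5. Routing, and the proof of Theorem 2

**Lemma 5.** *One can assign distinct gadgets to the edges of $\Gamma$, and pairwise disjoint, non-adjacent, connected sets $W_v$ of corridor cells to its vertices, with two properties. The gadget of $vv'$ has one door in $W_v$ and the other in $W_{v'}$. No other cell of any $W_v$ is adjacent to a room.*

*Proof.* We first draw axis-parallel curves in the corridors. Run one curve for each vertex, all side by side, in a serpentine along the rows of rooms that have doors. At each room with a door, we may let any initial part of the ordered bundle pass on one side of the room, and the rest on the other side.

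Suppose that the doors of each gadget are at two rooms. Assign the gadgets to the edges arbitrarily. At each room in use, split the bundle so that the required curve passes immediately above the room, and join this curve to the door.

Suppose instead that the doors of each gadget are at one room. A planar graph has a *visibility representation* [22]. In it, the vertices are disjoint horizontal segments, and each edge is a vertical segment that meets only the segments of its ends. We may assume that the vertices have distinct heights and the edges have distinct abscissae.

Order the curves by these heights. Assign the edges, from left to right, to the rooms in serpentine order. Keep the curve of a vertex only from the room of its first edge to the room of its last edge.

At the room of $vv'$, all curves between those of $v$ and $v'$ are then absent. Split the bundle between these two curves. Join the left door to the curve above the room. Lead the right door around the right side of the room to the curve below.

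In both cases the drawing has $O(t^2)$ segments. Apart from the columns of the doors, all its coordinates can be taken within the widths of the corridors. Since $F$ is a large multiple of $t^2$, we can spread these coordinates, preserving their order, so that they are at least two apart and at least two away from the rooms. The cells covered by the curves are the sets $W_v$. □

*Proof of Theorem 2.* Discard the unused gadgets. Let $V_v$ consist of the points in the cells of $W_v$ and the leads at its doors. These sets are disjoint and connected in $G_P$. The construction has three properties.

- In a private room, the only cell points of $V$ are those of the leads built there.
- Cell points of different sets $V_v$ lie in distinct, non-adjacent dominoes. They lie either in non-adjacent cells or in different connectors.
- A spare point of $V$ lies in a bridge, or in a site $R$ as part of its lead of the second kind. A bridge and the two dominoes next to it lie in the same set $V_v$.

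We check that the sets $V_v$ and the selected switches form a layout in $P$. Below, "site" refers only to the sites whose switches are used.

*(L1).* All owners of $X_e\cup Y_e$ lie in the core of its site, so these sets are pairwise disjoint. A point of $V$ with all its owners in this core must belong to a lead of the second kind of that site. The switch was selected to avoid this lead.

*(L2).* The two leads of a gadget end on opposite sides of its switch. Consider a point horizontally between these ends. By construction it belongs to neither lead.

If it is a cell point, it lies in a private room of the site, and so it is not in $V$. If it is spare, each domino next to it lies in such a room or is a terminal. So it lies neither in another site nor in a bridge, and again it is not in $V$.

*(L3).* Let $u$ and $u'$ be consecutive points of $V$, from left to right, in different sets $V_v$. Then $u$ is not in a bridge. Two cases remain.

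First suppose that $u$ lies in a site $R$ or in a cell of its core. Then $u$ belongs to a lead of the second kind, and this lead contains every point of $V$ that the core owns. Let $u^*$ be the last point of $R\cup\{u\}$ to the left of $u'$. The core owns the two points after $u^*$, so both precede $u'$. They lie neither in $R$ nor in another site, and hence they are free.

Otherwise, $u$ lies in a cell outside all cores. This cell owns the domino $\delta$ to the right of the domino of $u$. So $\delta$ meets no site, and hence no range. By the second and third properties above, $u'$ lies neither in the domino of $u$ nor in $\delta$. Thus $\delta$ provides two free points between $u$ and $u'$.

Finally, the last domino of $P$ is spare and is owned by an excluded cell. It meets no site and is not a bridge, so both its points are free.

Since $\mathcal N$ is hereditary, $P$ belongs to $\mathcal N$, and Lemma 1 applies. Given the advice, the constructions in Lemmas 5 and 1 take polynomial time. □

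### A.6. Proof of Theorem 3

Put $t=\lfloor w_{\mathcal N}(n)^{1/\gamma}/\log n\rfloor$. For (a) and (b) it suffices to show $t\le(f(n)\log n)^{O(1)}$, and we may assume that $t$ is large.

(a) Avis and Tiwary [3] construct cubic planar graphs with at most $t$ vertices whose stable set polytopes have extension complexity $2^{\Omega(t^{1/4})}$. The vertex cover polytope is an affine copy of the stable set polytope. Extension complexity does not increase under taking faces and projections. Theorem 2(ii) therefore gives $t^{1/4}=O(f(n))$.

(b) On the matrices of Theorem 2(i), an algorithm that dominates $\mathcal N$ returns an optimal tour. With the advice built in, we obtain circuits of size $2^{O(f(n))}n^{O(1)}$ for vertex cover on cubic planar graphs with at most $t$ vertices. This problem is NP-complete [20]. So (H) gives $t^{\delta'}=O(f(n)+\log n)$ for some $\delta'>0$.

For the last statement, suppose that $w_{\mathcal N}(n)\ge n^\varepsilon$ for all large $n$. Then every $t$ satisfies the hypothesis of Theorem 2 with some $n=t^{O(1)}$. A polynomial time algorithm that dominates $\mathcal N$ thus yields circuits of polynomial size for an NP-complete problem. □

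## B. Appendix: Proof of the theorem on Jordan permutations

*Proof of Theorem 4.* An *A-trail* of a plane Eulerian graph is a closed Euler trail in which any two consecutive edges are neighbors in the cyclic order around their common vertex. Deciding whether a simple 3-connected plane Eulerian graph has an A-trail is NP-complete (Andersen and Fleischner [2]).

Let such a graph have edge set $E$. Draw a small disk around each vertex. The cities are the $2|E|$ points where the edges leave these disks. For each edge of a spanning tree, join the two disks by a thin ribbon that runs beside the edge and meets no edge. The disks and ribbons form one closed disk $\Omega$. Number the cities along its boundary.

The two cities on an edge get distance 2. Two cities that are consecutive around a vertex get distance 3. All other distances are 4.

A tour has $2|E|$ edges, of which at most $|E|$ have length 2. So its length is at least $5|E|$. Equality holds exactly if it uses all edges of length 2 and otherwise only edges of length 3. These tours are exactly the A-trails.

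Draw such a tour by following the edges of the graph outside $\Omega$, and by using chords inside the vertex disks. The chords join consecutive cities and have distinct ends, so they do not cross. We obtain a simple closed curve that meets the boundary of $\Omega$ exactly at the cities, and crosses it there.

A homeomorphism of the sphere maps this boundary to the $x$-axis together with the point at infinity, and maps the cities to $1,\dots,2|E|$. Hence every tour of length $5|E|$ is a Jordan permutation. An algorithm that searches or dominates the Jordan permutations therefore returns a tour of length $5|E|$ if and only if an A-trail exists. □
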